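\documentclass[draft,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\MDS}{\mathrm{MDS}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\prp}{prop}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Generalized weights and a criterion for universality of the error probability over erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider any sequence of $[n,k]$ linear codes over a fixed prime field, with rate tending to $R\in(0,1)$ and with distance and dual distance linear in $n$. Suppose that, for some fixed $r$, the generalized weights satisfy $\liminf\,(d_r/(n-k)+d_r^\perp/k)>1$. We prove that the rank of $k+O(1)$ random coordinates then has the same limit law as for a uniformly random matrix. Near capacity, the error probability over the erasure channel is that of a random linear code, up to a factor $1+o(1)$. The constant $1$ in the criterion is best possible. Over other finite fields the same holds under a further sharp condition on the distances, and without that condition the codes still achieve capacity with bounded mean overhead. In particular, all algebraic geometry codes whose genus satisfies $\limsup g/n<R(1-R)$ achieve capacity. The main step is to show that any code of linear distance over a prime field, randomly shortened down to a fixed dimension, is close to a repeated simplex code.
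\end{abstract}

\section{Introduction}

Wei's generalized weights \cite{wei} describe the worst that a given number of erasures can do to a linear code. Their role for random erasures was studied by Didier \cite{did} and by Lemes and Firer \cite{LF}. The latter express the error probability through the \emph{support-matrix} of the code, bound it by means of the weight hierarchy and spectra, and obtain closed expressions for MDS and almost MDS codes. Over a fixed field, however, the Singleton defect of a long code of fixed rate is proportional to its length, so these expressions are not available. Here we show that the hierarchy can still determine the error probability asymptotically.

Consider a sequence of codes of rate tending to $R\in(0,1)$, over a fixed prime field. We first prove that, if the distance is linear in $n$, then the last candidates left to an erasure decoder form, approximately, a repeated simplex code (Theorem \ref{simplex}). If the dual distance is also linear, then the central part of the support-matrix is asymptotically a multiple of that of a random code (Theorem \ref{window}). If, in addition,
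\begin{equation}\label{criterion}
\liminf\left(\frac{d_r(C)}{n-k}+\frac{d_r(C^\perp)}{k}\right)>1
\end{equation}
for some fixed $r$, then the multiple is $1$. This gives closed asymptotic expressions for the error probability near capacity (Theorem \ref{main}). For example, the mean number of symbols beyond $k$ needed to decode such a binary code tends to $\sum_{m\geq1}(2^m-1)^{-1}=1.6066\ldots$, whatever the code.

The same results hold over a non-prime field if the distance is large enough to exclude codes defined over a subfield. Both this restriction and the constant in (\ref{criterion}) are sharp (Proposition \ref{sharp}). Over every finite field, linear distances and (\ref{criterion}) imply that the codes achieve capacity (Theorem \ref{bounds}). For algebraic geometry codes with $\limsup g/n\leq\gamma<R(1-R)$, on any curves and with any divisors, the error probability is within a constant factor of the best possible for every erasure probability in $(\gamma/R,1-R)$ (Corollary \ref{AG}).

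Earlier results of comparable precision concern special codes or ensembles. MDS codes and random codes are treated in \cite{Fas,liva}, and the rank law is known to be universal for matrices with \emph{independent entries} \cite{KK,wood}. Here the code is fixed and only the erasures are random. For a fixed code, Tillich and Z\'emor \cite{TZ} showed that a large distance forces a sharp threshold, without locating it. Symmetry locates the threshold \cite{kud}, and for Reed--Muller codes the gap to capacity was recently shown to be $n^{-1/2+o(1)}$ \cite{HKMU}. We assume no symmetry. Algebraic geometry codes were known to list decode erasures somewhat beyond their designed distance \cite{DJX}.

The result closest to Theorem \ref{simplex} is due to Chen, Cheng, Li and Mao \cite{CCLM}. Under suitable hypotheses, such as a large enough distance, they show that random shortening gives a code of small bias and constant rate. We shorten down to a fixed dimension, but over a prime field any positive relative distance suffices. In that generality the shortened code may vanish on many coordinates, so it need not have small bias.

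\section{Basic definitions and notation}

\subsection{Generalized weights}

Throughout, $C\subseteq\F_q^n$ is an $[n,k]_q$-linear code with $0<k<n$, and $\mathbf g_1,\ldots,\mathbf g_n$ are the columns of a generator matrix. The \emph{generalized weight} $d_r$ is the least size of the support of an $r$-dimensional subcode, and $d_r^\perp$ is the same quantity for $C^\perp$. We write $d=d_1$, $d^\perp=d_1^\perp$, and
\[
s=n-k+1-d,\qquad \Delta_r=\frac{d_r}{n-k},\qquad \Delta_r^\perp=\frac{d_r^\perp}{k}.
\]
Recall that $d_r\leq n-k+r$ \cite{wei}. Averaging the weights in a subcode gives $d_r\geq d\,(1+q^{-1}+\cdots+q^{1-r})$.

Let $\ell$ be the size of the largest proper subfield of $\F_q$, with $\ell=1$ if $q$ is prime. In a \emph{sequence of codes}, $q$ is fixed and both $k$ and $n-k$ tend to infinity. We consider three conditions on such a sequence:
\begin{itemize}
\item[(C1)] $\liminf\Delta_1>0$ and $\liminf\Delta_1^\perp>0$;
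\item[(C2)] $\liminf(\Delta_r+\Delta_r^\perp)>1$ for some fixed $r$;
\item[(C3)] $\liminf\Delta_1>1-1/\ell$ or $\liminf\Delta_1^\perp>1-1/\ell$.
\end{itemize}
For prime $q$, (C3) follows from (C1). By the lower bound on $d_r$, (C2) holds whenever $\liminf(\Delta_1+\Delta_1^\perp)>1-1/q$.

\subsection{Support-matrix}

Given a set $S$ of coordinates, let $\langle S\rangle$ be the span of the corresponding columns, and put
\[
a(S)=k-\dim\langle S\rangle,\qquad b(S)=|S|-\dim\langle S\rangle .
\]
The subcode $D(S)\subseteq C$ of words vanishing on $S$ has dimension $a(S)$. The subcode $D'(S)\subseteq C^\perp$ of words supported in $S$ has dimension $b(S)$.

We denote by $\Lambda(a,b)$ the fraction of the sets of size $k-a+b$ that have $a(S)=a$, and hence $b(S)=b$. Up to normalization and indexing, $\Lambda$ is the \emph{support-matrix} of \cite{LF}. The next facts are immediate from the definitions.

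\begin{prop}\label{basic}
Let $S$ be a set of coordinates.
\begin{itemize}
\item[(i)] $\mathbf g_i\in\langle S\rangle$ if and only if $i\notin\supp D(S)$.
\item[(ii)] For $i\in S$, $\mathbf g_i\in\langle S\setminus\{i\}\rangle$ if and only if $i\in\supp D'(S)$.
\item[(iii)] Replacing $C$ by $C^\perp$ and $S$ by its complement exchanges $a$ and $b$, so $\Lambda_{C^\perp}(a,b)=\Lambda_C(b,a)$.
\end{itemize}
\end{prop}

Reveal the coordinates in a uniformly random order and let $S_t$ be the set of the first $t$. Then $\Lambda(a,b)=\Pr[a(S_{k-a+b})=a]$. The \emph{overhead} is $\Omega=\min\{t:a(S_t)=0\}-k$.

\subsection{Error probability for ambiguity and decoding}

The channel erases each symbol independently with probability $p\in(0,1)$. Exactly $t$ symbols are received with probability $B_t=\binom nt(1-p)^tp^{n-t}$. If $S$ is the received set, the candidate codewords form a coset of $D(S)$. As in \cite{LF}, the ambiguity probability and the maximum likelihood decoding error probability are therefore
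\begin{equation}\label{Past}
P_\ast(C)=\sum_{a,b}\delta_{\ast,a}\,\Lambda(a,b)\,B_{k-a+b},\qquad \ast\in\{\amb,\dec\},
\end{equation}
where $\delta_{\dec,a}=1-q^{-a}$ and $\delta_{\amb,a}=\min\{a,1\}$.

We compare them with $P_\MDS=\sum_{t<k}B_t$, the ambiguity probability that an MDS code would have. Fewer than $k$ symbols take at most $q^{k-1}$ values. Hence every code with $q^k$ words, linear or not, has decoding error probability at least $(1-1/q)P_\MDS$.

\subsection{The law of a random matrix}

Let $(q)_a=\prod_{m=1}^a(1-q^{-m})$ and
\[
\pi(a,b)=q^{-ab}\frac{(q)_\infty}{(q)_a(q)_b}\qquad(a,b\geq0),
\]
with $\pi(a,b)=0$ for $b<0$. It is classical that, for each integer $j$, the numbers $\pi(a,a+j)$ form a probability distribution in $a$. It is the limit law of $k$ minus the rank of a uniformly random $k\times(k+j)$ matrix. We have
\begin{equation}\label{rec}
\pi(a,b)=(1-q^{-a-1})\,\pi(a+1,b)+q^{-a}\,\pi(a,b-1),
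\end{equation}
since the two terms on the right are $q^{-b}\pi(a,b)$ and $(1-q^{-b})\pi(a,b)$. We will also use Euler's identity
\begin{equation}\label{euler}
\sum_{b\geq0}\frac{z^b}{(q)_b}=\prod_{m\geq0}\frac1{1-zq^{-m}}\qquad(|z|<1).
\end{equation}

\section{Random quotients of a measure}

In this section the columns of a code are replaced by independent samples. Fix $0<\theta<1/\ell$. A probability measure $\mu$ on a finite-dimensional $\F_q$-space $V$ is \emph{spread} if every proper subspace has measure at most $\theta$.

Let $x_1,x_2,\ldots$ be independent samples from a spread measure $\mu$, and let $U_t$ be the span of the first $t$. Let $\tau_h$ be the first $t$ with $\codim U_t=h$, and let $\mu_h$ be the image of $\mu$ in $V_h=V/U_{\tau_h}$. Then $\mu_h$ is spread. Given $U_{\tau_h}$, the later quotients are obtained by running the same process on $\mu_h$. For $h\geq1$, the expected number of $t$ with $\codim U_t=h$ is at most $1/(1-\theta)$.

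We write $u_A$ for the uniform measure on a set $A$, $u$ for the uniform measure on the whole space, and $\mathbf 1_0$ for the unit mass at $0$. Define
\[
\dev(\mu)=\min_{0\leq\beta\leq1}\|\mu-\beta u-(1-\beta)\mathbf 1_0\|_1 .
\]
This is at most $2$ and does not increase on passing to a quotient. Our goal is to show that $\dev(\mu_r)$ is small when $\dim V$ is large. \emph{All limits as $\dim V\to\infty$ are uniform over the spread measures under consideration.}

We first show that $\mu_h$ is well distributed along most directions. We deduce that it dominates a multiple of $u$, and then that this uniform component smooths out the rest.

\subsection{Distribution along lines}

For $x\neq0$ define
\[
\Col(\mu,x)=\sum_L\sum_{y\in L}\frac{\mu(y)^2}{\mu(L)},
\]
where $L$ runs over the affine lines of direction $x$ with $\mu(L)>0$. Put $\zeta=(1/\ell-\theta)/2$, and call $x\neq0$ \emph{bad} for $\mu$ if $\Col(\mu,x)>\theta+\zeta$.

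\begin{lemma}\label{lines}
For fixed $h\geq2$, we have $\E\,\mu_h\{x:x\text{ is bad for }\mu_h\}\to0$ as $\dim V\to\infty$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\codim U_t=h-1$. Call an index $i\leq t$ \emph{essential} if $x_i$ is not in the span $U^i$ of the other $t-1$ samples. Call it \emph{bad} if, in addition, the class of $x_i$ is bad for the image of $\mu$ in $V/U^i$. We claim that there are at most $M=M(q,h,\zeta)$ bad indices.

For essential $i$, choose a linear functional $f_i$ with $f_i(x_i)=1$ and $f_i(U^i)=0$. These functionals are distinct, so $\mu\{f_i=f_j\}\leq\theta$ for $i\neq j$. Let $v_i(y)\in\mathbb R^q$ be the standard basis vector indexed by $f_i(y)$. Then the $v_i$ are unit vectors in $L^2(\mu;\mathbb R^q)$, and $\langle v_i,v_j\rangle\leq\theta$ for $i\neq j$.

Let $\Pi$ be conditional expectation given the class of $y$ modulo $U_t$. It is an orthogonal projection of rank at most $q^h$. The lines of direction $x_i$ in $V/U^i$ correspond to the cosets of $U_t$, and $f_i$ distinguishes the points of each line. Hence $i$ is bad exactly when $\|\Pi v_i\|^2>\theta+\zeta$.

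Cover the unit ball of the range of $\Pi$ by $M_0(q,h,\zeta)$ sets of diameter at most $\zeta/2$. Suppose that one of them contains $\Pi v_i$ for $m$ bad indices. For any two of these indices, equal or not, $\langle\Pi v_i,\Pi v_j\rangle>\theta+\zeta/2$. The average $v$ of these $v_i$ thus satisfies
\[
\theta+\zeta/2<\|\Pi v\|^2\leq\|v\|^2\leq\theta+1/m .
\]
So $m<2/\zeta$, which proves the claim.

Now $t=\tau_{h-1}$ exactly when $\codim U_t=h-1$ and the index $t$ is essential, and in that case $U^t=U_{\tau_h}$. By exchangeability of $x_1,\ldots,x_t$, the probability that the class of $x_{\tau_{h-1}}$ is bad for $\mu_h$ is at most
\[
\sum_t\frac Mt\Pr[\codim U_t=h-1]\leq\frac{M}{(\dim V-h+1)(1-\theta)} .
\]
Given $U_{\tau_h}$, this class has law $\mu_h$ conditioned to be nonzero. The lemma follows.
\end{IEEEproof}

\subsection{Finding a uniform component}

For a subset $B$ of an abelian group, let $\mathcal E(B)$ be the number of solutions of $b_1-b_2=b_3-b_4$ in $B$. We use the following combination of the Balog--Szemer\'edi--Gowers theorem with Ruzsa's theorem on groups of bounded exponent. These tools were applied to configurations with many collinear triples in \cite{BDSS}.

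\begin{theorem}[see \cite{ruzsa} and Chapters 2 and 5 of \cite{TV}]\label{BSG}
For every $\kappa>0$ there is $K=K(q,\kappa)$ with the following property. If $B\subseteq V$ is nonempty and $\mathcal E(B)\geq\kappa|B|^3$, then some coset of an additive subgroup of size at most $K|B|$ contains at least $|B|/K$ elements of $B$.
\end{theorem}

The next lemma turns the subgroup into an $\F_q$-subspace. This is where subfields matter.

\begin{lemma}\label{additive}
Let $\lambda_0=0,\lambda_1=1,\lambda_2,\ldots,\lambda_\ell$ be distinct elements of $\F_q$, and let $A,X\subseteq V$ have size at most $N$, where $N\geq1$. Suppose that at least $\kappa N^2$ pairs $(y,y')$ satisfy
\[
y'-y\in X\quad\text{and}\quad(1-\lambda_i)y+\lambda_iy'\in A\quad(0\leq i\leq\ell).
\]
Then some $\F_q$-subspace $W$ has $|A\cap W|\geq c'N$ and $|W|\leq N/c'$, where $c'=c'(q,\kappa)>0$.
\end{lemma}

\begin{IEEEproof}
The constants implied by $\ll$ and $\gg$ depend only on $q$ and $\kappa$. Let $A_1\subseteq A$ consist of the points that are the first entry of at least $\kappa N/2$ pairs. At least $\kappa N^2/2$ pairs start in $A_1$, so $|A_1|\gg N$.

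The differences of these pairs lie in $X$. By Cauchy--Schwarz, there are $\gg N^3$ solutions of $y'-y=z'-z$ with $y,z\in A_1$ and $y',z'\in A$. Writing the equation as $y-z=y'-z'$ shows that the number of solutions is at most $(\mathcal E(A_1)\mathcal E(A))^{1/2}$. Since $\mathcal E(A)\leq N^3$, we get $\mathcal E(A_1)\gg N^3$. Theorem \ref{BSG} gives an additive subgroup $W_0$ with $|W_0|\ll N$ and a coset $Y_0$ with $|A_1\cap Y_0|\gg N$.

For a coset $Y$ of $W_0$, let $e(Y)$ count our pairs in $Y_0\times Y$. Then $\sum_Ye(Y)\gg N^2$. Also $e(Y)\leq|A\cap Y|\,|X\cap(Y-Y_0)|$, so $\sum_Ye(Y)^{1/2}\leq N$. Hence $e(Y)\gg N^2$ for some $Y$.

For $i\geq2$ put $\rho_i=\lambda_i/(1-\lambda_i)$. On $Y_0\times Y$, each nonempty fiber of the map $(y,y')\mapsto(1-\lambda_i)y+\lambda_iy'$ has size $|W_0|^2/|W_0+\rho_iW_0|$. This map sends our $e(Y)$ pairs into $A$, so
\[
|W_0+\rho_iW_0|\leq N|W_0|^2/e(Y)\ll|W_0| .
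\]

Let $I(\rho)=|W_0+\rho W_0|/|W_0|$, the number of cosets of $W_0$ needed to cover $\rho W_0$. Both $I(\rho+\rho')$ and $I(\rho\rho')$ are at most $I(\rho)I(\rho')$. The subring generated by $1$ and the $\rho_i$ is a subfield. It contains $0$, $1$ and all $\lambda_i=\rho_i/(1+\rho_i)$, so it has more than $\ell$ elements and equals $\F_q$. Thus $I(\rho)\ll1$ for every $\rho\in\F_q$, and the $\F_q$-span of $W_0$ has size at most $|W_0|\prod_\rho I(\rho)\ll N$. Adjoining one vector of $Y_0$ gives $W$.
\end{IEEEproof}

\begin{lemma}\label{piece}
There are $\xi,c>0$, depending only on $q$ and $\theta$, with the following property. If $\mu$ is spread on $V\neq0$ and its bad vectors have total mass at most $\xi$, then there are a subspace $W$ and a set $A\subseteq W\setminus\{0\}$ with $|A|\geq c|W|$ and $\mu\geq c\,u_A$.
\end{lemma}

\begin{IEEEproof}
Put $\alpha=\zeta/(4q)$, $\xi=\alpha\zeta/24$ and $K=8q/(\alpha^2\xi\zeta)$. The nonzero vectors have mass at least $1-\theta\geq2\xi$. Let $m$ be the least number with $\mu\{x\neq0:\mu(x)\leq m\}\geq2\xi$, and put $N=1/m$.

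Some nonzero vector has mass $m$. If $N$ is bounded in terms of $q$ and $\theta$, this vector and its span serve as $A$ and $W$. So we may assume that $N$ is large. In particular $m\leq\xi$, and so $\mu\{y:\mu(y)<m\}\leq3\xi$. At least $\xi N$ nonzero vectors are not bad, since those with $\mu(x)\leq m$ already have mass at least $\xi$. Choose a set $X$ of such vectors with $\xi N\leq|X|\leq N$.

On a line $L$ of positive mass, call $y$ \emph{heavy} if $\mu(y)\geq\alpha\mu(L)$. Call $L$ \emph{rich} if it has at least $\ell+1$ heavy points. On any other line, at most $\ell$ points carry a fraction at least $1-q\alpha$ of the mass. If the rich lines of direction $x\in X$ have total mass $w$, then
\[
\frac1\ell-\zeta\geq\Col(\mu,x)\geq(1-w)\frac{(1-q\alpha)^2}{\ell}\geq\frac1\ell-\frac\zeta2-w ,
\]
so $w\geq\zeta/2$.

Give weight $\mu(L)$ to each pair $(x,L)$ with $x\in X$ and $L$ a rich line of direction $x$. The total weight is at least $\zeta|X|/2$. We discard two kinds of pairs.
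\begin{itemize}
\item Pairs in which $L$ has a heavy point of mass less than $m$. Their weight is at most $3\xi|X|/\alpha=\zeta|X|/8$.
\item Pairs with $\mu(L)>Km$. For each of them choose two heavy points $y,y'$. These determine $L$, and determine $x$ up to a scalar. We have $\mu(L)\leq\mu(y)/\alpha$, and $y'$ is one of at most $N/(\alpha K)$ points of mass above $\alpha Km$. The weight of these pairs is thus at most $qN/(\alpha^2K)\leq\zeta|X|/8$.
\end{itemize}
The remaining pairs have total weight at least $\zeta|X|/4$, and each has weight at most $K/N$. So there are at least $\xi\zeta N^2/(4K)$ of them. Their heavy points lie in $A_0=\{y:\mu(y)\geq m\}$, and $|A_0|\leq N$.

For each remaining pair, write $\ell+1$ heavy points as $y+\lambda_i\omega x$, with $\lambda_0=0$, $\lambda_1=1$ and $\omega\in\F_q\setminus\{0\}$. A fraction at least $q^{-\ell}$ of the pairs share the same $(\omega,\lambda_2,\ldots,\lambda_\ell)$, and these give distinct pairs $(y,y+\omega x)$. Lemma \ref{additive}, applied to $A_0$ and $\omega X$, gives a subspace $W$. For large $N$, the set $A=(A_0\cap W)\setminus\{0\}$ has size at least $c'N/2\geq c'^2|W|/2$, and $\mu\geq m|A|\,u_A\geq(c'/2)\,u_A$.
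\end{IEEEproof}

We next show that, near the end of the process, a fixed subspace either maps onto the quotient or has almost all of its mass mapped to zero. We use the fact that a Poisson variable of mean $\lambda$ takes no value with probability above $\lambda^{-1/2}$.

\begin{lemma}\label{dichotomy}
Fix $r\geq1$ and $\varepsilon>0$. As $\dim V\to\infty$, uniformly over subspaces $W\subseteq V$,
\[
\Pr\big[\,W+U_{\tau_r}\neq V\ \text{ and }\ \mu(W\setminus U_{\tau_r})\geq\varepsilon\,\big]\to0 .
\]
\end{lemma}

\begin{IEEEproof}
Let $H=\dim V$. We may assume that $W\neq V$ and $\mu(W)\geq\varepsilon$. Let the samples arrive at the times of a Poisson process of rate $1$. Three objects are then independent: the process $O$ of samples outside $W$, the values $w_1,w_2,\ldots$ of the samples in $W$, and the process $Z(\cdot)$ counting the latter.

Let $\sigma$ be the first time at which $W$ and the samples span $V$. It depends only on $O$. Let $U(m)$ be the span of $w_1,\ldots,w_m$ and of the samples outside $W$ that arrive strictly before $\sigma$. Put
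\[
\mathcal I=\{m\geq0:\codim U(m)\leq r,\ \mu(W\setminus U(m))\geq\varepsilon\}.
\]
Given $O$ and $w_1,\ldots,w_m$ with $m\in\mathcal I$, we have $w_{m+1}\notin U(m)$ with probability at least $\varepsilon$. This can happen for at most $r$ elements of $\mathcal I$, so $\E|\mathcal I|\leq r/\varepsilon$. Given $O$ and all the $w_m$, the variable $Z(\sigma)$ is Poisson with mean $\mu(W)\sigma$. Therefore
\begin{equation}\label{anti}
\Pr[Z(\sigma)\in\mathcal I,\ \sigma\geq H/2]\leq(r/\varepsilon)(\varepsilon H/2)^{-1/2}.
\end{equation}

Let $\mathcal B$ be the event in the statement, with the further requirement that sample number $\tau_r$ arrives after time $H/2$. Since $\tau_r\geq H-r$, this requirement fails with probability tending to $0$. Given $\mathcal B$, with probability at least $(1-\theta)^r$ each of the following samples lies outside the current space $W+U_t$, until that space is $V$. In that case $U(Z(\sigma))$ contains $U_{\tau_r}$ and has the same intersection with $W$, so the event in (\ref{anti}) occurs. Hence $\Pr[\mathcal B]\to0$.
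\end{IEEEproof}

\begin{lemma}\label{component}
Let $c$ be as in Lemma \ref{piece}. For fixed $h\geq1$, we have $\Pr[\mu_h\geq(c/2)u]\to1$ as $\dim V\to\infty$.
\end{lemma}

\begin{IEEEproof}
Fix $\eta>0$ and an integer $M\geq1/(\eta c)$. Choose $h<h_0<\cdots<h_M<\dim V$, each large enough in terms of $q$, $\theta$, $\eta$ and its predecessors. The mass $\mu_j(0)$ does not decrease as $j$ decreases. So some consecutive levels $j=h_i$ and $j'=h_{i+1}$ satisfy
\[
\E[\mu_j(0)-\mu_{j'}(0)]\leq\eta c .
\]
Except with probability $2\eta$, this difference is at most $c/2$. By Lemma \ref{lines} and Markov's inequality, except with probability $\eta$, Lemma \ref{piece} applies to $\mu_{j'}$ and gives $A\subseteq W\subseteq V_{j'}$. We choose them as functions of $U_{\tau_{j'}}$.

Let $U$ be the kernel of $V_{j'}\to V_j$. Since $0\notin A$, outside these exceptional events
\[
\mu_{j'}(W\setminus U)\geq\mu_{j'}(A)-\mu_{j'}(U\setminus\{0\})\geq c/2 .
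\]
By Lemma \ref{dichotomy} applied to $\mu_{j'}$, except with a further probability $\eta$, the subspace $W$ maps onto $V_j$. The image $\nu$ of $u_A$ in $V_j$ then satisfies $\nu\leq u/c$ and $\mu_j\geq c\nu$.

Fix a nontrivial additive character $\chi$ of $\F_q$. For a functional $f$ on $V_j$, put $\widehat\nu(f)=\sum_y\nu(y)\chi(f(y))$. Parseval's identity gives $\sum_f|\widehat\nu(f)|^2\leq1/c$. So at most $4q^{2h}/c$ nonzero functionals have $|\widehat\nu(f)|>q^{-h}/2$. To factor through $V_h$, such a functional must vanish on the next $j-h$ samples, which has probability at most $\theta^{h_0-h}$. Except with probability $\eta$, none of them does. Fourier inversion then shows that the image of $\nu$ in $V_h$ is at least $u/2$. The total exceptional probability is at most $5\eta$.
\end{IEEEproof}

\subsection{Smoothing}

\begin{lemma}\label{smooth}
Fix $0<c_0<1$ and $r\geq1$. For spread measures with $\mu\geq c_0u$, we have $\E\dev(\mu_r)\to0$ as $\dim V\to\infty$.
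\end{lemma}

\begin{IEEEproof}
Let $\prp(\nu)$ be the probability that two independent samples from $\nu$ are nonzero and proportional. The step from $V_h$ to $V_{h-1}$ divides by a sample from $\mu_h$ conditioned to be nonzero. Hence, as also observed in \cite{gross},
\[
\E[\mu_{h-1}(0)-\mu_h(0)\mid U_{\tau_h}]=\frac{\prp(\mu_h)}{1-\mu_h(0)} .
\]
It follows that $\sum_h\E\prp(\mu_h)\leq1$. Fix an integer $J\geq1$ and let $H=\dim V>2J+r$. We can choose $j\in[J,2J]$ with $\E\prp(\mu_{j+r})\leq1/J$.

Next we use the argument of the leftover hash lemma \cite{ILL}. Let $\nu$ be a probability measure on a space of dimension $j+r$, and let $F$ be a uniformly random linear map from that space to $\F_q^r$. The values of $F$ at two nonzero, non-proportional vectors are independent. So $\nu\{y\neq0:Fy=z\}$ has mean $(1-\nu(0))q^{-r}$ and variance at most $q^{-r}\prp(\nu)$. Summing over $z$ shows that the image of $\nu$ has expected $\dev$ at most $q^{r/2}\prp(\nu)^{1/2}$. The map $F$ is onto with probability at least $1/2$, and its kernel is then uniformly distributed. Thus, for a uniformly random $j$-dimensional subspace $T$, the image $\nu/T$ of $\nu$ modulo $T$ satisfies
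\begin{equation}\label{hash}
\E\dev(\nu/T)\leq2q^{r/2}\prp(\nu)^{1/2}.
\end{equation}

Now modify the process by adding $j$ independent uniform vectors of $V$ at the start. Let $\mu_r'$ be the resulting quotient measure of dimension $r$. The added vectors are linearly independent modulo $U_{\tau_{j+r}}$ with probability $\prod_{m=r+1}^{r+j}(1-q^{-m})\geq1-q^{-r}$. On this event, $\mu_r'$ is $\mu_{j+r}$ modulo a uniformly random $j$-dimensional subspace. By (\ref{hash}),
\[
\E\dev(\mu_r')\leq2q^{-r}+2q^{r/2}J^{-1/2}.
\]

The modification has a vanishing effect on the law of the quotient. To see this, write $\mu=c_0u+(1-c_0)\widetilde\mu$, and let samples from $u$ and $\widetilde\mu$ arrive as independent Poisson processes of rates $c_0$ and $1-c_0$. By time $H/2$, the original process has received a Poisson number $Z$ of uniform vectors, with mean $c_0H/2$. The modified process has received $Z+j$. The Poisson law is unimodal, so the total variation distance between the laws of $Z$ and $Z+j$ is at most $j(c_0H/2)^{-1/2}$.

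We can therefore couple the processes so that, with probability tending to $1$, their spans agree from time $H/2$ on and still have codimension above $r$ at that time. Then $\mu_r=\mu_r'$. Letting $H\to\infty$ and then $J\to\infty$ gives $\limsup\E\dev(\mu_r)\leq2q^{-r}$. This holds for every $r$, and $\dev(\mu_r)\leq\dev(\mu_{r'})$ for $r'\geq r$. So the limit is $0$.
\end{IEEEproof}

\begin{theorem}\label{quotient}
Let $\theta<1/\ell$ and $r\geq1$ be fixed. Uniformly over spread measures, $\E\dev(\mu_r)\to0$ as $\dim V\to\infty$.
\end{theorem}

\begin{IEEEproof}
Given $\eta>0$, choose $h>r$ so that Lemma \ref{smooth}, with $c_0=c/2$, gives the bound $\eta$ in dimension $h$. Conditioning on $U_{\tau_h}$ and using Lemma \ref{component}, we obtain $\E\dev(\mu_r)\leq\eta+o(1)$.
\end{IEEEproof}

\section{Support-matrix of a code with linear distance}

We return to codes. Let $\tau_h$ now be the first $t$ with $a(S_t)=h$. Let $\mu_h^C$ be the empirical distribution of the $n-\tau_h$ unrevealed columns in $\F_q^k/\langle S_{\tau_h}\rangle$. These are the columns of a generator matrix of the shortened code $D(S_{\tau_h})$.

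A small value of $\dev(\mu_h^C)$ means that this code is close to a repeated simplex code padded with zeros. In particular, for some $\beta$, every $i$-dimensional subcode has relative support size within $\dev(\mu_h^C)$ of $\beta(1-q^{-i})$.

\begin{theorem}\label{simplex}
For a sequence of codes with $\liminf\Delta_1>1-1/\ell$, and every fixed $r\geq1$, we have $\E\dev(\mu_r^C)\to0$.
\end{theorem}

\begin{IEEEproof}
Choose a positive $\theta$ with $1-\liminf\Delta_1<\theta<1/\ell$, and fix $H>r$. A nonzero word of $D(S_{\tau_H})$ has weight at least $d$, and $d\leq n-\tau_H\leq n-k+H$. Hence $\mu_H^C$ is spread for large $n$. Note also that $d\to\infty$.

After time $\tau_H$, columns are drawn without replacement. If they are drawn with replacement instead, the quotient reaches dimension $r$ within $J$ draws, except with probability $H/((1-\theta)J)$. The first $J$ draws of the two procedures can be coupled to agree, except with probability $J^2/d$. Removing at most $J$ columns changes the empirical measure by at most $2J/d$ in norm. Let $n\to\infty$, then $J\to\infty$, then $H\to\infty$, and apply Theorem \ref{quotient}.
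\end{IEEEproof}

Let $\varphi(S)$ be the fraction of the columns outside $S$ that lie in $\langle S\rangle$. The next lemma shows that the padding disappears when $b(S)$ is bounded.

\begin{lemma}\label{stall}
Assume $\liminf\Delta_1>1-1/\ell$. Fix $a,b\geq0$, put $t=k-a+b$, and let $\mathcal A$ be the event $a(S_t)=a$. Then
\[
\E\big[\mathbf 1_{\mathcal A}\,|\varphi(S_t)-q^{-a}|\big]\to0 .
\]
\end{lemma}

\begin{IEEEproof}
The case $a=0$ is trivial. Fix $0<\eta<1$ and $r>a$. On $\mathcal A$ we have $r-a\leq t-\tau_r\leq r+b$, and at most $b$ of the $r-a$ steps after $\tau_r$ leave the rank unchanged. If $\mu_r^C(0)\geq\eta$ and $n$ is large, each of these steps leaves the rank unchanged with conditional probability at least $\eta/2$. For $r$ large enough, therefore,
\[
\Pr[\mathcal A,\ \mu_r^C(0)\geq\eta]\leq\Pr[\mathrm{Bin}(r-a,\eta/2)\leq b]\leq\eta .
\]

By Theorem \ref{simplex}, $\dev(\mu_r^C)<\eta$ with probability tending to $1$. If also $\mu_r^C(0)<\eta$, then the minimizing $\beta$ has $1-\beta<2\eta$, so $\|\mu_r^C-u\|_1\leq5\eta$. On $\mathcal A$, the number $\varphi(S_t)$ is within $O((r+b)/d)$ of the $\mu_r^C$-measure of a subspace of codimension $a$. It is thus within $5\eta+o(1)$ of $q^{-a}$. The expectation in the statement is at most $6\eta+o(1)$.
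\end{IEEEproof}

\begin{theorem}\label{window}
Consider a sequence of codes.
\begin{itemize}
\item[(a)] If $\liminf\Delta_1>1-1/\ell$, then every entrywise subsequential limit $\overline\Lambda$ of $\Lambda$ has the form
\[
\overline\Lambda(a,b)=\sum_{j=0}^b\nu_j\,\pi(a,b-j),\qquad\nu_j\geq0,\quad\sum_j\nu_j\leq1 .
\]
\item[(b)] If (C1) and (C3) hold, then for all fixed $a,b\geq0$,
\[
\Lambda(a,b)=\frac{\Lambda(0,0)}{(q)_\infty}\,\pi(a,b)+o(1).
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) When one more coordinate is revealed, $b(S)$ increases by one with probability $\varphi(S)$, and otherwise $a(S)$ decreases by one. By Lemma \ref{stall}, $\overline\Lambda$ satisfies the recurrence (\ref{rec}), with $\overline\Lambda(a,-1)=0$. In particular $|\overline\Lambda(a,b)-\overline\Lambda(a+1,b)|\leq q^{-a}$, so $\nu_b=\lim_{a\to\infty}\overline\Lambda(a,b)$ exists.

The difference $G(a,b)=\overline\Lambda(a,b)-\sum_j\nu_j\pi(a,b-j)$ also satisfies (\ref{rec}), and it tends to $0$ as $a\to\infty$. If $G(\cdot,b-1)=0$, then $|G(a,b)|\leq|G(a+1,b)|$ for all $a$, so $G(\cdot,b)=0$. By induction, $G=0$. Finally, $\sum_b\overline\Lambda(a+b,b)\leq1$ for each $a$, which gives $\sum_b\nu_b\leq1$.

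(b) By Proposition \ref{basic}(iii) and the symmetry of $\pi$, we may assume that (a) applies. Fix $b\geq1$. Given $S_t$ with $b(S_t)=b$, the last revealed coordinate is uniform in $S_t$. By Proposition \ref{basic}(ii), $b(S_{t-1})=b-1$ with probability at least $d^\perp/t\geq d^\perp/(k+b)$. The value $b-1$ changes to $b$ at most once, so
\[
\sum_a\Lambda(a,b)\leq(k+b)/d^\perp .
\]
By (C1) this is bounded, and hence $\nu_b=0$. Every subsequential limit is therefore a multiple of $\pi$, which proves (b).
\end{IEEEproof}

Thus, under (C1) and (C3), all central entries of the support-matrix are asymptotically determined by the density $\Lambda(0,0)$ of information sets.

\section{Bounds for $P_\ast$}

The bounds in this section hold over every finite field. Let $Q_r(t)$ be the number of sets $S$ of size $t$ with $a(S)\geq r$.

\begin{lemma}\label{count}
For $1\leq r\leq\min\{k,n-k\}$ and $k-1\leq t<n$,
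\[
d_r^\perp\,Q_r(t+1)\leq\max\{n-t-d_r,0\}\,Q_r(t).
\]
\end{lemma}

\begin{IEEEproof}
Count the pairs $(S,i)$ with $|S|=t$, $a(S)\geq r$, $i\notin S$ and $\mathbf g_i\in\langle S\rangle$. By Proposition \ref{basic}(i), each such $S$ lies in at most $n-t-d_r$ pairs. On the other hand, a set $S'$ of size $t+1\geq k$ with $a(S')\geq r$ has $b(S')\geq r$. By Proposition \ref{basic}(ii), it equals $S\cup\{i\}$ for at least $d_r^\perp$ pairs.
\end{IEEEproof}

For a near MDS code, the case $r=1$, $t=k-1$ is the bound of Dodunekov and Landgev \cite{dodu} on the number of minimum weight words, which is used in \cite{LF}.

\begin{theorem}[Bounds for $P_\amb(C)$]\label{bounds}
\leavevmode
\begin{itemize}
\item[(a)] For any linear code, if $y=s(1-p)/(p\,d^\perp)<1$, then
\[
P_\MDS\leq P_\amb(C)\leq\frac{P_\MDS}{1-y}.
\]
\item[(b)] Suppose that a sequence of codes satisfies (C1) and (C2), with $k/n\to R\in(0,1)$. Then there are $K,c>0$ such that $\Pr[\Omega>j]\leq Ke^{-cj}$ for all $j\geq0$ and all large $n$. In particular, $\E\Omega$ is bounded, and $P_\amb(C)\to0$ for every $p<1-R$.
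\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) We have $Q_1(k-1)=\binom n{k-1}$, and Lemma \ref{count} gives $Q_1(t+1)\leq(s/d^\perp)Q_1(t)$ for $t\geq k-1$. Hence
\begin{equation}\label{geometric}
B_{k+j}\Pr[a(S_{k+j})\geq1]\leq B_{k-1}\,y^{j+1}\qquad(j\geq0).
\end{equation}
The sum of the left sides is $P_\amb(C)-P_\MDS$, and $B_{k-1}\leq P_\MDS$.

(b) Choose $0<\varepsilon<1$ such that $\Delta_1\geq\varepsilon$ and $\Delta_r+\Delta_r^\perp\geq1+\varepsilon$ for large $n$. We may also assume $\Delta_r^\perp\leq2$. Let $f(t)=\Pr[a(S_t)\geq r]$. For $t\geq k$, Lemma \ref{count} gives
\[
f(t+1)\leq\frac{\max\{1-\Delta_r,0\}}{\Delta_r^\perp}\cdot\frac{t+1}k\,f(t)\leq\Big(1-\frac\varepsilon2\Big)\frac{t+1}k\,f(t).
\]
So, for a small fixed $\eta\in(0,1/2)$, we have $f(k+m)\leq(1-\varepsilon/4)^m$ whenever $m\leq\eta n$.

If $t\geq k$ and $a(S_t)>0$, the next coordinate lowers $a$ with probability at least $d/(n-t)\geq\varepsilon$. Therefore
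\[
\Pr[\Omega>2m]\leq(1-\varepsilon/4)^m+\Pr[\mathrm{Bin}(m,\varepsilon)<r]\qquad(m\leq\eta n).
\]
Since $\Omega\leq n$, it is enough to consider $j\leq n$ and take $m=\lfloor\eta j\rfloor$. The last assertion follows because, for $p<1-R$, the number of received symbols exceeds $k$ by a positive multiple of $n$ with probability tending to $1$.
\end{IEEEproof}

\section{$P_\ast$ and separability properties}

\subsection{Expressions for $P_\amb(C)$ and $P_\dec(C)$}

We can now combine the two preceding sections. For $1<x<q$ and $a\geq0$, put
\[
T_a(x)=x^{-a}\prod_{m>a}\frac{1-q^{-m}}{1-xq^{-m}} .
\]

\begin{theorem}[Universality]\label{main}
Suppose that a sequence of codes satisfies (C1), (C2) and (C3), with $k/n\to R\in(0,1)$. Then:
\begin{itemize}
\item[(a)] $\Lambda(a,b)\to\pi(a,b)$ for all $a,b\geq0$.
\item[(b)] $\Pr[\Omega=j]\to q^{-j}(q)_\infty/(q)_j$ for all $j\geq0$, and $\E\Omega\to\sum_{m\geq1}(q^m-1)^{-1}$.
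\item[(c)] There is $p_0<1-R$ such that, for every fixed $p\in(p_0,1-R)$, the number $x=(1-p)(1-R)/(pR)$ lies in $(1,q)$ and
\[
\frac{P_\amb(C)}{P_\MDS}\to\prod_{m\geq1}\frac{1-q^{-m}}{1-xq^{-m}},\qquad
\frac{P_\dec(C)}{P_\MDS}\to\sum_{a\geq1}(1-q^{-a})\big(T_{a-1}(x)-T_a(x)\big).
\]
One may take $p_0=\limsup s/(s+d^\perp)$ whenever this is less than $1-R$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) By Theorem \ref{window}(b), every subsequential limit is $\lambda\pi$ for some $\lambda$. Since $a(S_k)\leq\Omega$, Theorem \ref{bounds}(b) shows that the laws of $a(S_k)$ are tight. Thus $1=\sum_a\lambda\pi(a,a)=\lambda$.

(b) We have $\Pr[\Omega\leq j]=\Lambda(0,j)\to(q)_\infty/(q)_j$, which gives the limit law. By (\ref{euler}), its generating function is $\prod_{m\geq1}(1-q^{-m})/(1-zq^{-m})$, whose derivative at $z=1$ is the stated sum. The means converge by Theorem \ref{bounds}(b).

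(c) Let $p<1-R$, so that $x_n=B_{k+1}/B_k\to x>1$. For fixed $j$ we have $B_{k+j}/B_k\to x^j$. By log-concavity of the binomial law, $B_{k+j}/B_k\leq x_n^j$ for all integers $j$. From (\ref{Past}),
\[
\frac{P_\ast(C)}{B_k}=\sum_j\frac{B_{k+j}}{B_k}\,\E\,\delta_{\ast,a(S_{k+j})}.
\]
The terms with $j<0$ are dominated by a convergent geometric series. So are the terms with $j\geq0$, in either of two cases. If $x<e^c$, which holds for $p$ close to $1-R$, we use Theorem \ref{bounds}(b). If $p>\limsup s/(s+d^\perp)$, then $\limsup y<1$ and we use (\ref{geometric}).

Similarly $P_\MDS/B_k\to1/(x-1)$. By (a) and dominated convergence,
\[
\frac{P_\ast(C)}{P_\MDS}\to(x-1)\sum_{a\geq1}\delta_{\ast,a}\sum_{b\geq0}\pi(a,b)\,x^{b-a}<\infty .
\]
Finiteness of the term $a=1$ forces $x<q$. By (\ref{euler}),
\[
(x-1)\sum_{b\geq0}\pi(a,b)\,x^{b-a}=\frac{(x-1)\,T_a(x)}{1-xq^{-a}}=T_{a-1}(x)-T_a(x).
\]
For $\ast=\amb$, the sum over $a$ telescopes to $T_0(x)$.
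\end{IEEEproof}

For a uniformly random generator matrix, $\Pr[a(S_{k+j})\geq1]\leq q^{-j}$. The same computation therefore gives the same limits for the ensemble average whenever $1<x<q$. So each sequence in Theorem \ref{main} has, in the range (c), the error probability of random linear codes up to a factor $1+o(1)$.

The hypotheses can be met by the ordinary distances alone. Suppose that both $C$ and $C^\perp$ meet the asymptotic Gilbert--Varshamov bound. For $q=2$ and $R=1/100$, we get $\liminf(\Delta_1+\Delta_1^\perp)>0.52>1-1/q$. For $q=5$ and $R=1/2$, we get $\liminf(\Delta_1+\Delta_1^\perp)>0.83>1-1/q$. Theorem \ref{main} applies to every such sequence.

\subsection{Algebraic geometry codes}

Consider the code obtained by evaluating a Riemann--Roch space $\mathcal L(G)$ at $n$ rational places, outside the support of $G$, of a function field of genus $g$. Assume $2g-2<\deg G<n$. The standard bounds \cite{sti} are
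\[
k=\deg G+1-g,\qquad s\leq g,\qquad d^\perp\geq k+1-g .
\]

\begin{cor}\label{AG}
For every such code and every $p>g/(k+1)$,
\[
P_\amb(C)\leq\frac{p(k+1-g)}{p(k+1)-g}\,P_\MDS .
\]
For any sequence of such codes with $k/n\to R$ and $\limsup g/n\leq\gamma<R(1-R)$, the following hold.
\begin{itemize}
\item[(a)] The codes achieve capacity with bounded mean overhead. For fixed $p\in(\gamma/R,1-R)$, their decoding error probability is within a constant factor of that of the best code of the same length and size.
\item[(b)] If also $\gamma<\max\{R,1-R\}/\ell$, then all conclusions of Theorem \ref{main} hold, with $p_0=\gamma/R$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
The inequality follows from Theorem \ref{bounds}(a). For the sequence, $\liminf\Delta_1\geq1-\gamma/(1-R)>1-R$ and $\liminf\Delta_1^\perp\geq1-\gamma/R>R$. So (C1) and (C2) hold, and the hypothesis of (b) gives (C3). Also $s/(s+d^\perp)\leq g/(k+1)$. Now apply Theorems \ref{bounds} and \ref{main}, and the lower bound $(1-1/q)P_\MDS$ valid for all codes.
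\end{IEEEproof}

For square $q$ one can take $\gamma=1/(\sqrt q-1)$ \cite{sti}, so (a) applies to an interval of rates for every square $q\geq49$. For $q=128$ we have $\ell=2$, and the towers of \cite{BBGS} give $\gamma=11/105$. Both (a) and (b) then apply for every $R\in[0.12,0.88]$.

\subsection{Sharpness of the conditions}

\begin{prop}\label{sharp}
Let $\varepsilon>0$.
\begin{itemize}
\item[(a)] For every $q$ and $R\in(0,1)$, there is a sequence of codes of rate tending to $R$ that satisfies (C1) and has $\liminf(\Delta_r+\Delta_r^\perp)\geq1-\varepsilon$ for some fixed $r$, but has $P_\amb(C)\to1$ for some $p<1-R$.
\item[(b)] If $q$ is not prime, there is a sequence of codes with limiting rate in $(0,1)$ that satisfies (C1), (C2) and $\liminf\Delta_1\geq1-1/\ell-\varepsilon$, but has $\Lambda(0,0)\not\to\pi(0,0)$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
(a) Split the coordinates into halves $Y$ and $Z$, and fix $0<\eta<\min\{R,1-R\}/2$. Let $k=\lfloor Rn\rfloor$, $k_1=\lfloor(R/2-\eta)n\rfloor$ and $k_2=k-k_1$. Take a $k\times n$ matrix whose last $k_2$ rows vanish on $Z$ and whose other entries are independent and uniform. Unambiguous decoding requires at least $k_2$ received symbols in $Y$. So $P_\amb(C)\to1$ for $p>1-R-2\eta$.

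Let $M$ be the space of messages supported on the last $k_2$ positions. A nonzero message in $M$ gives a uniform word on $Y$, and a message outside $M$ gives a uniform word of length $n$. A fixed nonzero vector lies in the dual with probability at most $q^{-k_1}$. Since $2k_2/n$ and $k/n$ stay away from $1$, the usual Gilbert--Varshamov union bound gives rank $k$ and linear $d$ and $d^\perp$, with probability tending to $1$.

A $2m$-dimensional space of messages contains an $m$-dimensional subspace that either lies in $M$ or meets $M$ trivially. There are at most $q^{mk_2}$ subspaces of the first kind, and each column in $Y$ vanishes on a given one independently with probability $q^{-m}$. There are at most $q^{mk}$ of the second kind, and for these the same holds for all columns. Also, a set of $w$ coordinates supports at most $q^{mw}$ subspaces of dimension $m$, each lying in the dual with probability at most $q^{-mk_1}$. A union bound over the $2^n$ sets of coordinates gives, with probability tending to $1$,
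\[
d_{2m}\geq\min\{n/2-k_2,\ n-k\}-2n/m,\qquad d_{2m}^\perp\geq d_m^\perp\geq k_1-2n/m .
\]
Hence
\[
\Delta_{2m}+\Delta_{2m}^\perp\geq1-\frac{\eta+2/m}{R(1-R)}-o(1).
\]
Take $\eta$ small and $m$ large.

(b) Take uniformly random codes over $\F_\ell$ of small fixed rate. By the same union bounds, with probability tending to $1$ they have linear distances, $\Delta_1$ as close to $1-1/\ell$ as we wish, $d_m\geq n-k-2n/m$ and $d_m^\perp\geq k-2n/m$. So we can choose a sequence satisfying (C1), (C2) and (C3) over $\F_\ell$. Theorem \ref{main} gives $\Lambda(0,0)\to\prod_{m\geq1}(1-\ell^{-m})<(q)_\infty$. Extending scalars to $\F_q$ preserves the rank of every set of columns. It therefore preserves $\Lambda$ and both weight hierarchies.
\end{IEEEproof}

\section{Conclusion}

For codes over a prime field with fixed rate and with linear distance and dual distance, one inequality on the generalized weights determines the limit law of the overhead and the asymptotic error probability near capacity. Three questions remain. We have given no rate of convergence. We do not know whether Theorem \ref{window}(a) holds over prime fields without linear distance. Finally, for square $q$ the Drinfeld--Vl\u{a}du\c{t} bound rules out the extra hypothesis of Corollary \ref{AG}(b). Over those fields we have proved that the codes of Corollary \ref{AG}(a) achieve capacity, but we have not determined their limit law.

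\end{document}
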